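\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts}
\newcommand{\E}{{\mathbb E}}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\Tr}{\mathop{\rm Tr}\nolimits}
\newcommand{\Det}{\mathop{\rm Det}\nolimits}
\newcommand{\cD}{{\cal D}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cC}{{\cal C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Pion as a Diffusion Mode: Lattice QCD at Strong Coupling
  and Large but Finite $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The pion propagator has long been likened to the diffusion
  propagator of a disordered metal. The comparison is turned into a
  theorem for ${\rm U}(N)$ and ${\rm SU}(N)$ lattice gauge theory with
  $n$ dynamical staggered flavors, in infinite volume and uniformly
  down to zero quark mass. For $n\ge2$ and dimension $d\ge3$, a
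  diffusion pole bounds the propagator from above at every coupling.
  In the same range, the chiral group ${\rm U}(n)\times{\rm U}(n)$ is
  spontaneously broken when $\eps=\beta+n/N$ is small, $\beta$ being
  the inverse 't~Hooft coupling. If $\eps$ is small, $n\ge4$ and
  $d\ge4$, the pole gives the propagator with relative error
  $O(\eps^{1/8})$ at all small momenta, and the Kubo conductivity of
  the quarks at zero energy has its Drude value to the same accuracy.
\end{abstract}

\section{Introduction}

Zirnbauer \cite{z} introduced the color-flavor transformation by way
of an analogy: pions are to quantum chromodynamics (QCD) what
diffusion modes are to a disordered conductor. (See also \cite{jo}.)
He asked how one gets from random link matrices to these soft modes
without summing diagrams. He also asserted that his transformation
shows strongly coupled QCD with many colors to be a theory of weakly
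interacting mesons. The calculation was carried out by Altland and
Simons \cite{as} and by Nagao and Nishigaki \cite{nn}, and it
reproduces the older large-$N$ results of \cite{ks}.

These works evaluate a complex integral at its saddle point, with no
bound on the error that is uniform in the volume. A soft mode,
however, is a matter of sending the volume to infinity and then the
quark mass to zero, with the number $N$ of colors held fixed. The
closest rigorous work I know is that of Salmhofer and Seiler
\cite{ss}. They proved chiral long range order for ${\rm U}(N)$,
$N\le4$, in dimension $d\ge4$, at infinite coupling and with a single
flavor, so that the broken group is abelian. More recent results
concern four-fermion models \cite{gk}. On the side of conductors,
diffusive bounds are known for an effective hyperbolic $\sigma$ model
\cite{dsz}, and quantum diffusion is known for band matrices whose
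band width grows like a power of the system size \cite{yyy}.

My purpose is to establish the diffusion pole in the gauge theory
itself, at finite $N$. Along the way I prove that nonabelian chiral
symmetry is spontaneously broken. The estimates allow a fixed strong
't~Hooft coupling and a number of flavors up to a small multiple of
$N$.

The starting point is the device by which the color-flavor
transformation is proved in \cite{z}: the fields at the two ends of a
link are promoted to Fock operators. I do not pass on to coherent
states. Keeping the operators makes room for the plaquette action, and
it brings operator norms and the Pauli principle into play. The other
tools are reflection positivity, chessboard estimates and Gaussian
domination \cite{os,fils}, whose use for staggered quarks goes back to
\cite{ss}. They lead to an exact formula for the deviation from the
diffusion pole, in terms of the fluctuations of the current around
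Fick's law. The deviation has a sign, and it is controlled by
correlations along a single lattice line.

\section{Diffusion Law}

A solvable case suggests the form of the answer. Let $D$ be the
antihermitian operator that hops between neighboring sites of
${\mathbb Z}$ with unitary $N\times N$ amplitudes, and let
$G=(D+m)^{-1}$ with $m=2\sinh\mu$. The amplitudes can be gauged away.
With $\sigma=N^{-1}\tr G(0,0)=(2\cosh\mu)^{-1}$ one finds
$\|G(0,z)\|^2=N\sigma^2e^{-2\mu|z|}$ in Hilbert-Schmidt norm, and hence
\[
  \sum_z e^{ikz}\,\|G(0,z)\|^2=\frac{N\sigma}{m+\cD\,(2-2\cos k)}\;,
  \qquad \cD=\frac{\sigma}{1-2\kappa}\;,\quad
  \kappa=\frac{1-m\sigma}{2}\;.
\]
The same expression, with the coordination number $2$ replaced by
$2d$, will turn out to be an upper bound at any coupling and almost an
equality at strong coupling.

Here is the model. Take the torus $({\mathbb Z}/L{\mathbb Z})^d$ with
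$L\ge4$ even and $V=L^d$, and put $\gamma(z)=(-1)^{z_1+\dots+z_d}$.
The links carry matrices $U_{zw}=U_{wz}^\dagger$ from ${\rm U}(N)$ or
${\rm SU}(N)$. The staggered Dirac operator with antiperiodic boundary
conditions has the blocks $D(z,w)=\eta_{zw}U_{zw}$. The signs
$\eta_{zw}=-\eta_{wz}$ have product $-1$ around every plaquette and
every straight loop, which fixes them up to a ${\mathbb Z}_2$ gauge
transformation. The symbol $\E$ denotes expectation in the probability
measure
\[
  {\rm const}\times\Det(D+m)^n\,
  \exp\Big(\beta N\sum_{p}{\rm Re}\tr U_p\Big)\prod dU\;,
\]
where $U_p$ is the holonomy of the plaquette $p$. We have
$D^\dagger=-D=\gamma D\gamma$, and $G=(D+m)^{-1}$ obeys
$G^\dagger=\gamma G\gamma$. I write $\tr$ for the trace over colors
and $\Tr$ for the trace over colors and sites. Norms of blocks of $G$
are Hilbert-Schmidt norms.

The condensate, the pion propagator and the Kubo conductivity are
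\[
  \sigma=\frac1N\,\E\tr G(0,0)\;,\qquad P(z)=\E\|G(0,z)\|^2\;,\qquad
  \cK=\frac{m^2}{2N}\sum_z z_1^2\,P(z)\;.
\]
For the Hamiltonian $iD$, the function $P$ is the averaged product of
the retarded and advanced Green's functions at energy zero with
broadening $m$. Its Fourier transform satisfies $\hat P(0)=N\sigma/m$.
With $\hat k^2=2\sum_\nu(1-\cos k_\nu)$, define
\[
  \kappa=\frac{1-m\sigma}{2d}\;,\qquad \cD=\frac{\sigma}{1-2\kappa}\;,
  \qquad \hat P_0(k)=\frac{N\sigma}{m+\cD\,\hat k^2}\;.
\]
Note that $0\le\kappa\le1/2d$.

The theorems refer to infinite volume, by which I mean any sequence
$L\to\infty$ along which the correlation functions converge, all other
parameters being fixed. For $m>0$ a Neumann series for
$(m^2-D^2)^{-1}$ shows that $G(z,w)$ decays exponentially, uniformly
in $U$ and $L$. The limit therefore commutes with the lattice sums
below. In all three theorems
\[
  d\ge3\;,\qquad n\ge2\;,\qquad \beta\ge0\;,\qquad 0<m<1\;,\qquad
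  \eps=\beta+n/N\;,
\]
and $c,C$ denote positive constants that depend {\it only on $d$}.

\medskip\noindent{\bf Theorem 1.} {\it For all $N$ and $\beta$ we have
  $\hat P(k)\le\hat P_0(k)$ and $\cK\ge\sigma\cD$. If $d\ge4$, then
  also $\cK\le C$ and}
\[
  \hat P(k)\ge\frac{cN\sigma^2}{m\sigma+\hat k^2}-CN
  \qquad(|k|_\infty\le\pi/2)\;.
\]

\medskip\noindent{\bf Theorem 2.} {\it Let $\sigma_*(m)\in(0,1/m)$ be
  the solution of $\sigma_*^2=\kappa_*(1-\kappa_*)$, where
  $\kappa_*=(1-m\sigma_*)/2d$. Then $|\sigma-\sigma_*(m)|\le C\eps$.}

\medskip\noindent{\bf Theorem 3.} {\it If $d\ge4$, $n\ge4$ and
  $\eps\le c$, then $0\le\cK-\sigma\cD\le C\eps^{1/8}$ and}
\[
  (1-C\eps^{1/8})\,\frac{N\sigma}{m+\cD\,\hat k^2}\;\le\;\hat P(k)\;\le\;
  \frac{N\sigma}{m+\cD\,\hat k^2}\qquad(|k|_\infty\le\pi/2)\;.
\]

\medskip
Some comments are in order.
\begin{enumerate}
\item Since $\sigma_*(0+)=\sqrt{2d-1}/2d$, the condensate survives the
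  limit $m\to0$ when $\eps\le c$. It is a multiple of the unit matrix
  in flavor space, so the chiral group ${\rm U}(n)\times{\rm U}(n)$ is
  broken to its diagonal. Some restriction on $n/N$ is to be expected,
  as simulations with many flavors find the symmetry restored even at
  $\beta=0$ \cite{fku}.
\item The error in Theorem 3 is {\it relative}, and it does not grow
  as $k$ and $m$ go to zero at fixed $N$. In the chiral limit the pion
  pole has residue $N(1-1/d)$, and the conductivity is
  $(2d-1)/(4d(d-1))$, both up to a factor $1+O(\eps^{1/8})$. For
  $n=2,3$ and $d\ge4$, Theorems 1 and 2 still give the pole at small
  $k$ and $m$, and the conductivity, up to constant factors.
\item Theorem 1 covers ${\rm SU}(3)$ in four dimensions at arbitrarily
  weak coupling. It says that whenever there is a condensate, the
  quarks at zero energy are neither localized nor ballistic: $\cK$
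  stays away from both $0$ and $\infty$.
\item The disorder includes the quark determinant at the same $m$ as
  in $G$. Nothing is claimed for the quenched model $n=0$, for other
  energies, or for the continuum limit. I have not tried to make
  $\eps\le c$ include $N=3$.
\end{enumerate}

\section{Operators on Links}

Introduce Grassmann fields $\psi_z^{ia},\bar\psi_z^{ia}$ with color
$i$ and flavor $a$, weighted by $e^{\bar\psi(D+m)\psi}$. Let $Z$ be
the partition function and $\langle\cdot\rangle$ the expectation. The
meson field $M_z^{ab}=\sum_i\bar\psi_z^{ia}\psi_z^{ib}$ has mean
$N\sigma\delta_{ab}$. For operators $X,Y$ acting on colors and sites,
Wick's theorem gives
\begin{equation}\label{B}
  B(X,Y):=\E\Tr(XGYG)=-\langle\bar\psi^1X\psi^2\;\bar\psi^2Y\psi^1\rangle\;.
\end{equation}
At $m=0$ the flavors of $(\bar\psi_{\rm even},\psi_{\rm odd})$ and of
$(\bar\psi_{\rm odd},\psi_{\rm even})$ may be rotated independently.
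This is the chiral group.

Let $\ell=(x,y)$ be a link with $x$ even, and write $\eta U$ for
$D(x,y)$. Attach to it the Fock space ${\cal F}$ of fermions
$a_{ia},b_{ia}$. To {\it insert} an operator on $\ell$ means to bring
it to normal order, substitute
\[
  a^\dagger\to\bar\psi_x\;,\quad b^\dagger\to\psi_x\;,\quad
  a\to\eta U\psi_y\;,\quad b\to\eta\bar U\bar\psi_y\;,
\]
and multiply the integrand by the result. Put
$\xi=(\bar\psi_x,\psi_x)$ and $\zeta=(\eta U\psi_y,\eta\bar
U\bar\psi_y)$. The hopping factor of the link is $e^{\xi\cdot\zeta}$,
which is the Grassmann kernel of the identity on ${\cal F}$. Inserting
$O$ replaces it by the kernel of $O$,
\begin{equation}\label{kernel}
  \sum_{I,J}\langle I|O|J\rangle\;\xi_{i_1}\cdots\xi_{i_r}\,
  \zeta_{j_s}\cdots\zeta_{j_1}\;.
\end{equation}
All inserted operators will be even and will commute with the color
group. For example, $A^{ab}=\sum_ia^\dagger_{ia}b^\dagger_{ib}$
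inserts $M_x^{ab}$, and its adjoint inserts $M_y^{ba}$. Let $Z(O)$ be
the partition function with a family $O=(O_\ell)$ inserted, and let
$\omega$ be $Z(O)/Z$ for an insertion on one link. Norms on ${\cal F}$
are operator norms.

Cut the torus into a left and a right half by two planes that bisect
links, and let $\theta$ be the reflection. We may assume
$\eta_{z,\theta z}=1$ on the cut links ($z$ on the left) and
$\eta_{\theta w,\theta z}=\eta_{zw}$ on the others, since this choice
has the prescribed products around loops. Let $\Theta$ be the
antilinear, order reversing map that exchanges $\bar\psi_z$ with
$\psi_{\theta z}$ and reflects the gauge field. It takes the kernel of
$O$ on an uncut link to the kernel of $O^\dagger$ on the mirror link.

By a gauge transformation set $U=1$ on the cut links. If the even end
of such a link is on the left, (\ref{kernel}) has the form
$\sum\langle I|O|J\rangle\,e_I\,\Theta e_J$ with monomials $e_I$ in
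the left fields. If the odd end is on the left, it has this form with
$O$ transposed, because $\eta=-1$ cancels the sign from interchanging
the two monomials. Each term is even, so the kernels of different cut
links can be nested without further signs. Integrating out the
fermions in each half we get
\begin{equation}\label{rp}
  Z(O)=\iint dU\,dU'\,{\cal J}(U,U')\,
  \Big(v_-(U'),\,\bigotimes_{\ell\ {\rm cut}}\tilde O_\ell\;v_+(U)\Big)\;.
\end{equation}
Here $\tilde O_\ell$ is $O_\ell$ or its transpose. The vector $v_+$ is
determined by the left half, and $v_-$ is determined in the same way
by the mirror image of the right half. The cut plaquettes contribute
${\cal J}=\prod_e\exp(\beta N\,{\rm Re}\tr U_eU_e'^\dagger)$, which is
a positive definite kernel. It follows that $\omega(OO^\dagger)\ge0$,
so that $\omega$ is a state. It also follows that
$\langle\Phi\,\Theta\Phi\rangle\ge0$ for every linear combination
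$\Phi$ of insertions in the left half.

Let $\cC$ be the set of links $\{z,z+e_1\}$ with $z_1$ even. It covers
each site once and is invariant under all the reflections $\theta$.
For $W\ge0$ let $Z[W]\ge0$ be the partition function with $W$ on every
link of $\cC$.

\medskip\noindent{\bf Lemma 1.} {\it
  $|Z(O)|\le Z\prod_\ell\|O_\ell\|$ and $\omega(W)\le(Z[W]/Z)^{2/V}$.}

\medskip\noindent{\it Proof.} Put $W$ on a subset $\cC'\subset\cC$ and
contractions on all other links. Fix $\delta>0$, let $p=2|\cC'|/V$, and
maximize $|Z(O)|\,(Z[W]+\delta)^{-p}Z^{p-1}$ over such families. The
Schwarz inequality in (\ref{rp}) gives $|Z(O)|^2\le Z(O^+)Z(O^-)$. Here
$O^\pm$ consists of one half and its mirror image, the cut links of
$\cC'$ keep $W$, and the other cut links carry $1$. Since
$p^++p^-=2p$, both $O^\pm$ are maximizers if $O$ is.

Call a box good if its internal links outside $\cC'$ carry $1$, and if
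the links of $\cC$ touching it are all in $\cC'$ or all outside. A
single site is good. Reflection in a face of a good box doubles it,
provided the side to be doubled is first trimmed to length at most
$L/2$. Hence the whole torus is good for some maximizer, and the
maximum is at most $1$. Now let $\delta\to0$.\hfill$\Box$

\medskip
Next, replace the mass term by $\bar\psi_zh_z\psi_z$ on even sites and
by $\bar\psi_zh_z^\dagger\psi_z$ on odd sites, with complex flavor
matrices $h_z$. Call the partition function $Z_h$. For constant
invertible $h$ it is positive and depends only on the singular values
of $h$. The mass term is then $\Theta$-invariant, so Lemma 1 still
holds.

\medskip\noindent{\bf Lemma 2.} {\it If the spatial mean $\bar h$ of
  $h$ is invertible, then}
\[
  |Z_h|\le Z_{\bar h}\,\exp\Big(\frac N2\,
  \big(h-\bar h,(-\Delta)^{-1}(h-\bar h)\big)\Big)\;,
\]
{\it where $\Delta$ is the lattice Laplacian and the inner product is
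  Hilbert-Schmidt.}

\medskip\noindent{\it Proof.} For a flavor matrix $u$ let $A(u)=\sum
u_{ab}A^{ab}$. The operator $e^{A(u)}e^{-A(u)^\dagger}$ inserts
$\exp(\bar\psi_xu\psi_x-\bar\psi_yu^\dagger\psi_y)$. After flavor
rotations of $a$ and $b$ it is a product of two-mode operators, one
for each color and each singular value $s$ of $u$. Such a factor is
$1$ on the singly occupied states, and on the other two states it is
\[
  \begin{pmatrix}1&-s\\ s&1-s^2\end{pmatrix}\;.
\]
This matrix has singular values $\lambda^{\pm1}$ with
$\lambda-\lambda^{-1}=s^2$, whence $\lambda\le e^{s^2/2}$. The norm of
the product is thus at most $\exp(\frac N2\sum|u_{ab}|^2)$. Solve
$-\Delta f=h-\bar h$, take $u=f_x-f_y$ on the link $(x,y)$, and apply
Lemma 1 with mass $\bar h$.\hfill$\Box$

\medskip
For a Hermitian flavor matrix $\tau$ of unit Hilbert-Schmidt norm, the
truncated two-point function of $\bar\psi\tau\psi$ is
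\[
  \Big(\sum_a\tau_{aa}\Big)^2S(z)-\gamma(z)P(z)\;,\qquad
  S(z)={\rm Cov}\big(\tr G(0,0),\tr G(z,z)\big)\;.
\]
(As in \cite{vw}, a second flavor serves to isolate $P$.) Expand
Lemma 2 to second order in a real function $\alpha\perp1,\gamma$, once
with $h=m+\alpha\tau$ and once with $h=m+i\alpha\tau$. For
$0<\hat k^2<4d$ the Fourier transform of the two-point function is
then seen to lie between $-N/(4d-\hat k^2)$ and $N/\hat k^2$. Taking
$\tau$ traceless, and then of rank one, we obtain
\begin{equation}\label{ir}
  |\hat P(k)|+|\hat S(k)|\le\frac{CN}{\hat k^2}+\frac{CN}{4d-\hat k^2}\;.
\end{equation}
At the two remaining momenta use $|\hat P|\le N/m^2$ and $\Tr\gamma
G=0$. Since $d\ge3$, it follows for large $L$, locally uniformly in
$m$, that
\begin{equation}\label{local}
  P(z)\le CN\;,\qquad |S(z)|\le CN+N^2v\;,\qquad
  v:={\rm Var}\big(\Tr G/NV\big)\;.
\end{equation}
If $d\ge4$, we may integrate (\ref{ir}) over the hyperplane $k_\nu=0$.
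In infinite volume this gives
\begin{equation}\label{line}
  \sum_{t\in{\mathbb Z}}P(z+te_\nu)\le CN\qquad\mbox{for all }z\;.
\end{equation}

Finally, let $A=A^{11}$, and let $Q=\sum_ia^\dagger_{i1}a_{i1}$ and
$Q'=\sum_ib^\dagger_{i1}b_{i1}$ count the quarks and antiquarks of the
first flavor on a link. Restrict $G$ to the two ends of the link and
transport it to $x$:
\[
  \cG=\begin{pmatrix}G_x&-g^\dagger\\ g&G_y\end{pmatrix}\;,\qquad
  G_x=G(x,x)\;,\quad G_y=UG(y,y)U^\dagger\;,\quad g=\eta UG(y,x)\;.
\]
The matrix $\gamma\cG$ is Hermitian, and $G_x,G_y>0$. Inserting $t^Q$
multiplies one hopping term by $t$, so $\omega(t^Q)=\E\Det(1+(t-1)g)$.
For $Q'$ we get the complex conjugate, so $Q$ and $Q'$ have the same
law. If $D_\ell$ is the part of $D$ on the link $\ell$, then
$\Tr GD_\ell=2\,{\rm Re}\tr g$ and $\sum_\ell\Tr GD_\ell=\Tr(1-mG)$.
Lattice symmetry therefore yields
\begin{equation}\label{means}
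  \omega(Q)=\omega(Q')=\E\tr g=\tfrac12\E\Tr GD_\ell=N\kappa\;,\qquad
  \omega(A)=N\sigma\;.
\end{equation}
As $\|A\|\le N$, we have $\sigma\le1$ and $\cD\le3/2$.

\section{Deviation from Fick's Law}

This section proves Theorem 1. Let $1_z$ be the projector on the site
$z$, and define a density, a current, and the deviation from Fick's
law with diffusion constant $u\in{\mathbb R}$:
\[
  \pi_z=\gamma(z)1_z\;,\qquad j_{z\nu}=\gamma(z)D_{\{z,z+e_\nu\}}\;,\qquad
  \rho_{z\nu}=j_{z\nu}-2u(\pi_z-\pi_{z+e_\nu})\;.
\]
Their correlations in the form $B$ are real and translation invariant,
and $B(\pi_0,\pi_z)=P(z)$. Up to the sign $\gamma(z)$, the field
$\bar\psi^1\rho_{z\nu}\psi^2$ is the insertion of
\[
  R=\sum_i\big(a^\dagger_{i1}a_{i2}+b^\dagger_{i2}b_{i1}\big)
  -2u\big(A^{12}+(A^{21})^\dagger\big)\;.
\]
Exchanging the flavors $1$ and $2$ turns $R$ into $R^\dagger$. The
product $RR^\dagger$ differs from the normal ordered product by
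\[
  \sum_i\big(a^\dagger_{i1}a_{i1}+b^\dagger_{i2}b_{i2}\big)
  -2u\big(A^{11}+A^{22}+{\rm h.c.}\big)
  +4u^2\sum_i\big(1-a^\dagger_{i2}a_{i2}-b^\dagger_{i1}b_{i1}\big)\;,
\]
whose mean is $c_u=N(2\kappa-8u\sigma+4u^2(1-2\kappa))$. Put
\[
  F_{\mu\nu}(z)=c_u\,\delta_{\mu\nu}\delta_{z0}-B(\rho_{0\mu},\rho_{z\nu})\;,
  \qquad\mbox{so that}\quad F_{\nu\nu}(0)=\omega(RR^\dagger)\;.
\]
Insert the unitaries $\exp(is_\ell(R+R^\dagger))$ with real $s_\ell$.
By Lemma 1 they cannot increase $|Z|$. In the expansion in $s$, flavor
conservation removes the linear terms and those with $RR$ or
$R^\dagger R^\dagger$. The second order then says that {\it $F$ is a
positive semidefinite kernel}. For $u=0$ this is the diamagnetic bound
\begin{equation}\label{dia}
  \sum_ze^{ikz}B(j_{0\nu},j_{z\nu})\le2N\kappa\;.
\end{equation}
From now on $u=\cD$, so that $c_u=N(2\kappa-4\cD\sigma)$.

For a finitely supported real function $\alpha$ consider the
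anticommutator
\[
  w=\{\gamma\alpha,D+m\}=\sum_{z,\nu}(\alpha_z-\alpha_{z+e_\nu})j_{z\nu}
  +2m\sum_z\alpha_z\pi_z\;.
\]
Since $GwG=\{\gamma\alpha,G\}$, we have $B(w,Y)=\E\Tr
G\{\gamma\alpha,Y\}$. This gives the Ward identities
\begin{equation}\label{ward}
  B(w,\pi_z)=2N\sigma\alpha_z\;,\qquad
  B(w,j_{z\nu})=2N\kappa(\alpha_z-\alpha_{z+e_\nu})\;.
\end{equation}
With $\cL=m-\cD\Delta$, the sum
$\rho=\sum(\alpha_z-\alpha_{z+e_\nu})\rho_{z\nu}$ equals
$w-2\sum(\cL\alpha)_z\pi_z$. Hence
\[
  B(\rho,\rho)=2N\kappa\|\nabla\alpha\|^2+4Nm\sigma\|\alpha\|^2
  -8N\sigma(\alpha,\cL\alpha)+4(\cL\alpha,P\cL\alpha)\;.
\]
Subtracting this from $c_u\|\nabla\alpha\|^2$ leaves the exact formula
\begin{equation}\label{exact}
  (\nabla\alpha,F\,\nabla\alpha)=4N\sigma(\alpha,\cL\alpha)
  -4(\cL\alpha,P\cL\alpha)=4\big(\cL\alpha,(P_0-P)\cL\alpha\big)\;.
\end{equation}
Go to momentum space and use $\hat F\ge0$. For the conductivity,
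compare the terms of order $k^2$ along the first axis. The result is
\begin{equation}\label{dev}
  0\le\hat P_0(k)-\hat P(k)\le
  \frac{\hat k^2\sum_\nu\hat F_{\nu\nu}(k)}{4(m+\cD\hat k^2)^2}\;,\qquad
  \cK=\sigma\cD+\frac{\hat F_{11}(0)}{4N}\;.
\end{equation}
This proves the first assertion of Theorem 1. To bound $\hat F$ at
small momenta, we move away from them.

\medskip\noindent{\bf Lemma 3.} {\it Fix $\nu$. Let $\Phi_z$ be a
  complex linear combination of $j_{z\nu}$, $\pi_z$ and
  $\pi_{z+e_\nu}$ with constant coefficients, and let $\bar\Phi_z$
  have the conjugate coefficients. Put
  $\hat b(k)=\sum_ze^{ikz}B(\Phi_0,\bar\Phi_z)$. If $k'_\nu=k_\nu$ and
  $|k_\mu|\le|k'_\mu|\le\pi$ for $\mu\ne\nu$, then
  $\hat b(k)-\hat b(k')\ge0$.}

\medskip\noindent{\it Proof.} It suffices to change one component
$\mu\ne\nu$. Let $b(t)$ be the Fourier transform in the other
variables at $z_\mu=t$. It is even in $t$ by lattice symmetry. For the
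plane $z_\mu=1/2$ we have $\Theta(\bar\psi^1\Phi_z\psi^2)=
-\bar\psi^2\bar\Phi_{\theta z}\psi^1$, because $\theta$ changes the
sign of $\gamma$. By (\ref{B}) and reflection positivity, applied to
truncated plane waves, the matrix $(b(s+t-1))_{s,t\ge1}$ is positive
semidefinite. Hamburger's moment theorem gives
$b(t)=\int\lambda^{t-1}dp(\lambda)$ for $t\ge1$ with a positive
measure $p$. Exponential decay confines its support to $(-1,1)$. Thus
\[
  \hat b(k)=b(0)+\int\frac{2(\cos k_\mu-\lambda)}
  {1-2\lambda\cos k_\mu+\lambda^2}\,dp(\lambda)\;,
\]
and the integrand increases with $\cos k_\mu$.\hfill$\Box$

\medskip
Let $|k|_\infty\le\pi/2$. Apply the lemma to $\rho_{z\nu}$ and average
over $\pi/2\le|k'_\mu|\le\pi$ for $\mu\ne\nu$. Since $\hat
F_{\nu\nu}\ge0$, the integral may be extended to all $k'_\mu$, and we
arrive at
\begin{equation}\label{Fline}
  \hat F_{\nu\nu}(k)\le2^{d-1}\sum_{t\in{\mathbb Z}}|F_{\nu\nu}(te_\nu)|\;.
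\end{equation}
For any two of $j_{z\nu},\pi_z,\rho_{z\nu}$, the Schwarz inequality in
(\ref{B}) gives
\begin{equation}\label{dom}
  |B(\Phi_0,\Phi'_z)|\le C\big(P(z-e_\nu)+P(z)+P(z+e_\nu)\big)\;.
\end{equation}
If $d\ge4$, then (\ref{line}) bounds the right-hand side of
(\ref{Fline}) by $CN$. Therefore $\cK\le C$.

For the lower bound on $\hat P$, let ${\bf B}(k)$ be the $2\times2$
matrix of Fourier transformed correlations of $(j_{z\nu},\pi_z)$.
Average ${\bf B}(k')$ over the same set of $k'$ as before, now with a
fixed smooth density. The density has summable Fourier coefficients,
so by (\ref{line}) and (\ref{dom}) the average ${\bf B}'$ has entries
$O(N)$. By Lemma 3 the matrix ${\bf B}(k)-{\bf B}'$ is positive
semidefinite. With (\ref{dia}) this yields
$|{\bf B}_{j\pi}(k)|^2\le CN(\hat P(k)+CN)$ for every $\nu$. The first
identity in (\ref{ward}) now implies
\[
  \big(N\sigma-m\hat P(k)\big)^2\le C\hat k^2\,N\big(\hat P(k)+CN\big)\;.
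\]
So either $\hat P\ge N\sigma/2m$ or $\hat P\ge cN\sigma^2/\hat k^2-CN$.
This completes the proof of Theorem 1.

\section{Application to Strong Coupling}

I turn to Theorem 2. We work at large finite $L$ and may assume
$\eps\le1$. Put $q=2d$ and $\phi(t)=t(1-t)$, and write $\hat Q=Q/N$
and $\hat A=A/N$. The aim is to show $\sigma^2\simeq\phi(\kappa)$.
This suffices because
\begin{equation}\label{stable}
  \sigma^2-\phi(\kappa)=(\sigma-\sigma_*)
  \Big(\sigma+\sigma_*+\frac mq(1-\kappa-\kappa_*)\Big)\;,
\end{equation}
and the last factor is at least $c(1+m)$ for all $m>0$.

\medskip\noindent{\it The Pauli principle.} Fix the colors in which
exactly one of the modes $a_{i1},b_{i1}$ is occupied. On the remaining
colors $A$ is the raising operator of a sum of spins $1/2$. If $r$ of
these colors are doubly occupied and $r'$ are empty, then
$AA^\dagger\le r(r'+1)$. Since $r\le Q$ and $r'\le N-Q$,
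\begin{equation}\label{pauli}
  0\le\Gamma:=\phi(\hat Q)+\hat Q/N-\hat A\hat A^\dagger\le2\;.
\end{equation}
By the Schwarz inequality and concavity,
$\sigma^2\le\omega(\hat A\hat A^\dagger)\le\phi(\kappa)+\kappa/N$ for
every $m>0$. Moreover $\kappa\le m^{-2}$, because $\Tr D^\dagger
D=qNV$. So (\ref{stable}) gives $\sigma-\sigma_*\le CN^{-1}(1+m)^{-3}$.

We integrate this inequality, much as Csikv\'ari \cite{cs} does for
matchings. Let $\E_0$ denote the pure gauge average and put
$f(m)=(nNV)^{-1}\ln\E_0\Det(D+m)^n$. Then $f'=\sigma$, and $f-\ln
m\to0$ as $m\to\infty$. The function
$f_*=\frac12((q-1)\ln(1-\kappa_*)-\ln\kappa_*)$ has the same
asymptotics, and $f_*'=\sigma_*$, as one checks from
$m=(1-q\kappa_*)/\sqrt{\phi(\kappa_*)}$. Therefore
\begin{equation}\label{free}
  e^{2f(m)}\ge e^{2f_*(0)-C/N}=q(1-1/q)^{q-1}e^{-C/N}\;.
\end{equation}

\medskip\noindent{\it Links are rarely saturated.} A state in which
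the quarks are frozen on dimers would have $\hat Q\in\{0,1\}$ and no
condensate. The bound (\ref{free}) rules this out. Let $K$ be the
even-odd block of $D$, and obtain $K_t$ from it by multiplying the
links of $\cC$ by $t$. With $\Omega=\Det(m^2+KK^\dagger)=\Det(D+m)$ we
have
\[
  \frac{Z[t^Q]}{Z}=\E\,\frac{\Det(m^2+K_tK^\dagger)}{\Omega}
  \le\E\,\frac{\Det(m^2+K_tK_t^\dagger)^{1/2}}{\Omega^{1/2}}
  \le(m^2+q-1+t^2)^{NV/4}\,e^{-NVf/2}\;.
\]
The first inequality is Cauchy-Binet and Schwarz. The second combines
Hadamard's inequality with
$\E\,\Omega^{-1/2}=\E_0\Omega^{n-1/2}/\E_0\Omega^n\le
(\E_0\Omega^n)^{-1/2n}$. Take $t^2=4q$ and $m<1$. Lemma 1 and Markov's
inequality give
\begin{equation}\label{sat}
  \omega\big(1_{\hat Q\ge4/5}\big)\le
  C\left(\frac{5\cdot4^{-4/5}\,q^{1/5}}{q(1-1/q)^{q-1}}\right)^{N/2}
  \le Ce^{-cN}\;.
\end{equation}
Indeed, the fraction is less than $2.37/2.41$ for $q=6$, and less than
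$1.65\,e\,q^{-4/5}<1$ for $q\ge8$.

\medskip\noindent{\it A loop equation.} For a color matrix $X$ let
$\partial_X$ be the derivation with $\partial_XU=XU$ and
$\partial_XU^\dagger=-U^\dagger X$ on our link. For a matrix valued
function $T$ put ${\rm div}\,T=\sum_{ij}\partial_{E_{ij}}T_{ij}$, where
$E_{ij}$ are the matrix units. A term $T_1XT_2$ in $\partial_XT$
contributes $\tr T_1\tr T_2$ to ${\rm div}\,T$.

The logarithmic derivative of the weight is $\tr X\Xi$. Here $\Xi$ is
$n(g-g^\dagger)$ plus a plaquette term of operator norm at most
$C\beta N$. For ${\rm U}(N)$, invariance of Haar measure gives
$\E({\rm div}\,T+\tr T\Xi)=0$. For ${\rm SU}(N)$ we use the traceless
part of $E_{ij}$, and the right-hand side becomes
$N^{-1}\E(\tr\partial_{\bf 1}T+\tr T\tr\Xi)$. If $T$ is a product of
$p\le2$ blocks of $\cG$, H\"older's inequality gives in both cases
\begin{equation}\label{loop}
  |\E\,{\rm div}\,T|\le C\,\E\Big(n\Tr|\cG|^{p+1}
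  +(\beta N+N^{-1})\Tr|\cG|^p\Big)\;.
\end{equation}
For $T=g$ the right-hand side is at most $C\eps N^2$ by (\ref{local}).
From $\partial_Xg=Xg-gXg-G_yXG_x$ we get
\[
  {\rm div}\,g=N\tr g-(\tr g)^2-\tr G_x\tr G_y\;.
\]
On the other hand, Wick's theorem gives
\[
  \omega(Q(Q-1))=\E\big((\tr g)^2-\tr g^2\big)\;,\qquad
  \omega(AA^\dagger)=\E\big(\tr G_x\tr G_y+\tr gg^\dagger\big)\;.
\]
Hence $N^2\omega(\Gamma)=\E({\rm div}\,g+\tr g^2-\tr gg^\dagger)\le
C\eps N^2$. Thus the Pauli bound is almost attained.

\medskip\noindent{\it Concentration.} Let $\eps'=\eps+v$ and
$\|O\|_\omega^2=\omega(OO^\dagger)$. By (\ref{local}),
\[
  \|\hat A-\sigma\|_\omega^2=\omega(\hat A\hat A^\dagger)-\sigma^2
  =N^{-2}\big(S(e_1)+P(e_1)\big)\le C\eps'\;.
\]
The same bound holds for $\hat A^\dagger-\sigma$, since $\|[\hat
A,\hat A^\dagger]\|\le1/N$. It then holds for $\hat A\hat
A^\dagger-\sigma^2=(\hat A-\sigma)\hat A^\dagger+\sigma(\hat
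A^\dagger-\sigma)$. Using $\Gamma^2\le2\Gamma$ we conclude that
\[
  \|\phi(\hat Q)-\sigma^2\|_\omega^2\le C\eps'\;,\qquad
  |\omega(\phi(\hat Q))-\sigma^2|\le C\eps'\;.
\]
Let $\delta=\omega((\hat Q-\kappa)^2)$. Since $\kappa\le1/6$, the bound
(\ref{sat}) implies
\[
  \sqrt{C\eps'\delta}\ge
  \omega\big((\hat Q-\kappa)(\phi(\hat Q)-\sigma^2)\big)
  =\omega\big((\hat Q-\kappa)^2(1-\kappa-\hat Q)\big)
  \ge\frac{\delta}{30}-Ce^{-cN}\;.
\]
So $\delta\le C\eps'$. As $\omega(\phi(\hat Q))=\phi(\kappa)-\delta$,
we obtain
\begin{equation}\label{almost}
  \delta+|\sigma^2-\phi(\kappa)|+|\sigma-\sigma_*|\le C(\eps+v)\;.
\end{equation}

It remains to remove $v$, the variance of $X=\Tr G/NV$. We have
$0<X\le1/m$, $|\partial_mX|\le m^{-2}$, and
$\partial_m\sigma=nNVv+\E\,\partial_mX$. The integral of $v$ over a
compact interval of masses therefore tends to zero as $L\to\infty$.
Now use
\[
  \E\exp\Big(nNV\int_m^{m+s}X\Big)=\exp\Big(nNV\int_m^{m+s}\sigma\Big)\;,
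\]
together with (\ref{almost}). For fixed $m\in(0,1)$ and small $s$ of
either sign it gives
\[
  \limsup_{L\to\infty}\frac{1}{nNV}\ln\E\,e^{nNVs(X-\sigma_*)}
  \le C\eps|s|+O_m(s^2)\;.
\]
By Markov's inequality, $|X-\sigma_*|\le2C\eps$ with probability
tending to one. Since $X$ is bounded, $\limsup v\le C\eps$, and
(\ref{almost}) proves Theorem 2.

One by-product is needed below. Wick's theorem gives
$\omega((Q-N\kappa)(Q'-N\kappa))=\E|\tr g-N\kappa|^2+\E\tr G_xG_y$. The
last term is positive and the left-hand side is at most $N^2\delta$.
With (\ref{local}) we thus have, in infinite volume,
\begin{equation}\label{conc}
  \E\big(|\tr g-N\kappa|^2+|\tr G_x-N\sigma|^2+|\tr G_y-N\sigma|^2\big)
  \le C\eps N^2\;.
\end{equation}

\section{Drude Approximation}

Assume now that $d\ge4$, $n\ge4$ and $\eps\le c$. By Theorem 2 both
$\sigma$ and $\cD$ are bounded below. In view of (\ref{dev}) and
(\ref{Fline}), Theorem 3 follows from
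\begin{equation}\label{goal}
  \sum_{t\in{\mathbb Z}}|F_{\nu\nu}(te_\nu)|\le CN\eps^{1/8}\;.
\end{equation}
I first show that each term is small, and then deal with the tail of
the sum.

\medskip\noindent{\it Higher moments.} Apply Lemma 2 to the source
$s_1M^{12}_z+s_2M^{21}_w+s_3M^{34}_z+s_4M^{43}_w$ with complex $s_i$.
The singular values of $\bar h$ are $m+\lambda_a/V+O(V^{-2})$ with
$\sum\lambda_a=0$, so $Z_{\bar h}/Z\to1$. In infinite volume the
generating function is therefore bounded by $e^{CN|s|^2}$. The
coefficient of $s_1s_2s_3s_4$ is $\E\|G(z,w)\|^4$, and Cauchy's
estimate gives
\begin{equation}\label{four}
  \E\|\cG\|^4\le CN^2\;.
\end{equation}

When $n$ is large, positivity of $\omega$ gives a better bound on the
single trace. The operator $\Pi^{ab}=i(A^{ab}-(A^{ba})^\dagger)$ has
adjoint $\Pi^{ba}$ and inserts $i(M_x^{ab}-M_y^{ab})$. We have
\[
  0\le\Big\|\sum_{a\ge3}\Pi^{1a}\Pi^{a2}\Big\|_\omega^2
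  =\sum_{a,b\ge3}\omega\big(\Pi^{1a}\Pi^{a2}\Pi^{2b}\Pi^{b1}\big)\;.
\]
For a fixed gauge field, normal ordering followed by Gaussian
integration evaluates each term as a sum over pairings. The propagator
is diagonal in flavor. It equals $\cG$ plus a vacuum contraction,
which depends on the order of the two operators and has operator norm
at most $1$.

For $a\ne b$ there is just one pairing. It is a closed fermion loop
with the value $-\Tr\prod_{i=1}^4(\gamma\cG+C_i)$, where the $C_i$
have operator norm at most $1$. Since $\gamma\cG$ is Hermitian, the
inequalities of H\"older and Young bound its real part by
$-\frac12\Tr|\cG|^4+CN$. For $a=b$ there are two pairings, each bounded
by $C(\|\cG\|^2+N)^2$. By (\ref{four}) it follows that
$(n-3)(\frac12\E\Tr|\cG|^4-CN)\le CN^2$. Interpolating with
(\ref{local}), we get
\begin{equation}\label{three}
  \E\Tr|\cG|^4\le CN^2/n\;,\qquad \E\Tr|\cG|^3\le CN\sqrt{N/n}\;.
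\end{equation}

\medskip\noindent{\it Fick's law on one link.} Write $R=R_1+R_2$ with
$R_1=\sum_ia^\dagger_{i1}a_{i2}-\cD(A^{12}+(A^{21})^\dagger)$. Normal
ordering as in Section 4 gives
\begin{equation}\label{R1}
  \|R_1\|_\omega^2=N(\kappa-\cD\sigma)-\E\Tr Y\cT\;,\qquad
  Y=\begin{pmatrix}-\cD&1\\ 0&-\cD\end{pmatrix}\;,\quad\cT=\cG Y\cG\;.
\end{equation}
For $R_2$ the matrix $Y$ is replaced by $\gamma Y^\dagger\gamma$. This
conjugates the trace, so $\|R_2\|_\omega=\|R_1\|_\omega$.

Apply the loop equation to the lower left block $T=\cT_{yx}$. We find
\begin{align*}
  \partial_XT&=XT-gXT-TXg-G_yX\cT_{xx}-\cT_{yy}XG_x+gXg\;,\\
  {\rm div}\,T&=(N-2\tr g)\tr\cT_{yx}-\tr G_y\tr\cT_{xx}
  -\tr G_x\tr\cT_{yy}+(\tr g)^2\;.
\end{align*}
By (\ref{loop}) and (\ref{three}), the mean of ${\rm div}\,T$ is
$O(N^2\sqrt\eps)$. By (\ref{conc}) and (\ref{four}), replacing $\tr
g$, $\tr G_x$ and $\tr G_y$ by their means causes an error of the same
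size. Since $\sigma=(1-2\kappa)\cD$, the outcome is
\[
  N(1-2\kappa)\,\E\Tr Y\cT+N^2\kappa^2=O(N^2\sqrt\eps)\;.
\]
Substitution into (\ref{R1}) gives
\[
  \|R_1\|_\omega^2=N\,\frac{\phi(\kappa)-\sigma^2}{1-2\kappa}
  +O(N\sqrt\eps)=O(N\sqrt\eps)\;,
\]
where the last step is (\ref{almost}). Because $F$ is positive
semidefinite, we conclude that
\begin{equation}\label{fick}
  |F_{\nu\nu}(z)|\le F_{\nu\nu}(0)=\|R\|_\omega^2\le CN\sqrt\eps\;.
\end{equation}

\medskip\noindent{\it The tail.} An infrared bound alone would not
make the tail small. What does so is that the bound $\hat P\le\hat P_0$
is already almost used up at short distances. Integrate $\hat P_0-\hat
P\ge0$ over all momenta. For $|k|\le\eps^{1/8}$ the integrand is at
most $CN/\hat k^2$ by (\ref{ir}). For $|k|>\eps^{1/8}$ it is at most
$C\eps^{-1/4}\sum_\nu\hat F_{\nu\nu}(k)$ by (\ref{dev}). With
(\ref{fick}) and $d\ge4$ this shows
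\[
  |P(z)-P_0(z)|\le CN\eps^{1/4}\qquad\mbox{for all }z\;.
\]
Integrating over the hyperplane $k_\nu=0$ instead, we get
$\sum_tP(te_\nu)\le\sum_tP_0(te_\nu)$. The kernel $P_0$ is bounded by
$N$ times the Green's function of $-\Delta$, so $P_0(te_\nu)\le
CNt^{-2}$. For every $r\ge1$ it follows that
\[
  \sum_{|t|\ge r}P(te_\nu)\le\sum_{|t|\ge r}P_0(te_\nu)
  +\sum_{|t|<r}|P-P_0|(te_\nu)\le CN\big(r^{-1}+r\eps^{1/4}\big)\;.
\]
Let $r$ be the integer part of $\eps^{-1/8}$. In (\ref{goal}) estimate
the terms with $|t|\le r$ by (\ref{fick}), and the others by
(\ref{dom}) and the last inequality. The total is at most
$CN(r\sqrt\eps+r^{-1}+r\eps^{1/4})\le CN\eps^{1/8}$. This proves
(\ref{goal}), and with it Theorem 3.

\end{document}
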